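\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\lead}{\operatorname{lead}}

\title{Exact Formulations of CVaR Constraints and Stochastic Programs\\
with Fewer Inequalities than Scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard linear formulation of a conditional value-at-risk (CVaR) constraint
spends one variable and two inequalities on each of the $m$ scenarios. We show
that this linear growth is not necessary. For any fixed number $n$ of decision
variables there is a $c>0$ such that every CVaR constraint has an exact linear
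formulation with $O(m^{1-c})$ variables and inequalities. The same holds for any
sum of $m$ polyhedral convex functions with boundedly many pieces, although such
a sum can have on the order of $m^n$ pieces. This covers two-stage stochastic
linear programs, and gives formulations of size $o(m)$ for any fixed number of
stages. For scenarios sampled from a Gaussian mixture we obtain size
$O(m^{1-1/n}\log^2 m)$. In that model we also determine the cost of reusing a
formulation: the smallest one that has coefficients affine in the data, and stays
exact when each scenario moves by up to $\delta\in[m^{-1/n},1]$, has size
$m\delta$ up to a factor $O(\log^2 m)$.
\end{abstract}

\tableofcontents

\section{Introduction}
A scenario-based optimization problem is usually handed to a solver with a
separate block of variables and constraints for each scenario. For the
\emph{conditional value-at-risk} (CVaR) this is the formulation of Rockafellar
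and Uryasev \cite{RU}, and for a two-stage stochastic program it is the
deterministic equivalent. The size of these formulations is the main reason for
specialized algorithms. Luxenberg, P\'erez-Pi\~neiro, Diamond, and Boyd
\cite{LPDB}, for example, motivate their solver for CVaR-constrained quadratic
programs by the linear growth of the equivalent standard quadratic program.

We ask whether this growth belongs to the problem or only to the formulation.
Near any given decision, most scenarios are clearly inside or clearly outside the
tail, and only the remaining ones need a variable. One might hope to let many
scenarios share each variable. The difficulty is that a single convex system must
serve all decisions, and it admits mixtures of decisions that use the shared
variables in different ways.

We show that sharing can be made exact. When the number of decision variables is
fixed, every CVaR constraint has a formulation whose size is smaller than the
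number $m$ of scenarios by a power of $m$. Such a formulation has to depend on
the data. For sampled scenarios we find, up to logarithms, the trade-off between
its size and the accuracy with which the data must be known.

\subsection{Conditional value-at-risk}
For losses $z\in\reals^m$ with probabilities $\pi_1,\ldots,\pi_m>0$, the CVaR at
level $\beta\in(0,1)$ is \cite{RU}
\begin{equation}\label{e-cvar}
\phi_\beta(z)=\min_{t\in\reals}\Big\{t+\frac1{1-\beta}\sum_{i=1}^m\pi_i(z_i-t)_+\Big\}.
\end{equation}
If $\pi_i=1/m$ and $k=(1-\beta)m$ is an integer, this is the average of the $k$
largest entries of $z$, and the $k$th largest entry is a minimizing $t$. A CVaR
constraint on a decision $x\in\reals^n$ has the form
$\phi_\beta(Ax+b)\le\kappa$, where $A\in\reals^{m\times n}$ has rows $a_i^T$.

\subsection{Linear formulations}
A \emph{formulation} of a polyhedron $P\subseteq\reals^n$ is a description
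\[
P=\{x\mid Fx+Gw\le h,\ F'x+G'w=h'\text{ for some }w\}.
\]
Its \emph{size} is the number of inequalities, and the least size is the
\emph{extension complexity} $\xc(P)$. A formulation of size $N$ needs at most $N$
auxiliary variables and $n+1$ equalities: use the equalities to eliminate as many
entries of $w$ as possible, then replace $G$ by a basis of its range.

A formulation of a convex function $f$ is one of its epigraph, and we write
$\xc(f)$ for the least size. Extension complexity is subadditive under
intersection of sets, and
\begin{equation}\label{e-rules}
\xc(f+g)\le\xc(f)+\xc(g),\qquad \xc(\max\{f,g\})\le\xc(f)+\xc(g).
\end{equation}
It does not increase under positive scaling, addition of an affine function,
affine substitution, or minimization over some of the variables.

\subsection{Main results}
The standard formulation of \eqref{e-cvar} has size $2m$.

\begin{theorem}\label{t-cvar}
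For every $n$ there are $C,c>0$ such that, for all $m$, $A$, $b$, $\pi$, and
$\beta$, the function $x\mapsto\phi_\beta(Ax+b)$ on $\reals^n$ has a formulation
of size at most $Cm^{1-c}$.
\end{theorem}

So a CVaR-constrained quadratic program is equivalent to a standard quadratic
program with $O(m^{1-c})$ additional variables and constraints. One formulation
serves every objective, threshold $\kappa$, and set of side constraints. By
\eqref{e-cvar}, Theorem~\ref{t-cvar} follows from the next theorem, applied in the
variables $(x,t)$ with $M=2$.

\begin{theorem}\label{t-sum}
For every $n$ and $M$ there are $C,c>0$ with the following property. If
$f_1,\ldots,f_m:\reals^n\to\reals\cup\{\infty\}$ are proper convex functions, each
with an epigraph defined by at most $M$ linear inequalities, then
\[
\xc(f_1+\cdots+f_m)\le Cm^{1-c}.
\]
\end{theorem}

\paragraph{Parametrized formulations.}
Modeling systems compile a problem once, into a form whose coefficients are affine
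functions of its parameters \cite{DPP}. For an open set $\mathcal U$ of matrices,
a \emph{parametrized formulation on $\mathcal U$} is a linear system, with
coefficients affine in $A$, that is a formulation of $x\mapsto\phi_\beta(Ax)$ for
every $A\in\mathcal U$. Here we take $\pi_i=1/m$ and assume that $k=(1-\beta)m$ is
an integer.

\begin{theorem}\label{t-sample}
Fix $n\ge2$, $\beta$, and a finite mixture of nondegenerate Gaussian distributions
on $\reals^n$. There are $C,c>0$ such that the following holds with probability
tending to one for independent samples $\bar a_1,\ldots,\bar a_m$. For every
$\delta\in[m^{-1/n},1]$, the least size $N(\delta)$ of a parametrized formulation
on $\mathcal U_\delta=\{A\mid\|a_i-\bar a_i\|_2<\delta\text{ for all }i\}$
satisfies
\[
c\,m\delta\le N(\delta)\le C\,m\delta\log^2m.
\]
In particular, the sample has a formulation of size $O(m^{1-1/n}\log^2m)$.
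\end{theorem}

A parametrized formulation that is valid for all $A$ has size at least
$\log_2\binom mk$ (Lemma~\ref{l-lower}). For fixed $\beta$, the
Rockafellar--Uryasev formulation is therefore optimal, up to a constant factor,
among those that are built without looking at the data.

\paragraph{Scope.}
These results concern many scenarios and few decision variables. The exponent $c$
in Theorems~\ref{t-cvar} and~\ref{t-sum} comes from Ramsey's theorem and is
extremely small. Even the factor $m^{1/n}$ in Theorem~\ref{t-sample} is negligible
at the dimensions of the portfolio and regression experiments in \cite{LPDB}. We do
not reduce the number of nonzero coefficients, and we make no claim about solve
times.

\subsection{Related work}
The methods of \cite{LPDB,RC} avoid the per-scenario formulation by projecting onto
the CVaR constraint. K\"unzi-Bay and Mayer \cite{KM} remove the per-scenario
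variables at the price of exponentially many inequalities. Aggregation methods
\cite{EM,SL} find a small problem with the same optimal value, but this problem
depends on the objective and does not describe the whole feasible set.

The systematic study of formulation size began with Yannakakis \cite{Y}. Generic
polygons with $m$ edges need size $\sqrt{2m}$ \cite{FRT}. Shitov \cite{S} showed
that $o(m)$, and later $O(m^{2/3})$, is enough for every polygon, which gives
Theorem~\ref{t-sum} for $n=1$. Kwan, Sauermann, and Zhao \cite{KSZ} proved
square-root bounds for random polytopes of fixed dimension, and asked about
sublinear bounds for arbitrary ones. That is the case in which the tail is a single
scenario. We need such a bound as a tool, and prove it in \S\ref{s-int}.

Our subject is sums, which are not covered by bounds in terms of the number of
facets. A sum of $m$ hinge functions in general position on $\reals^n$ has on the
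order of $m^n$ pieces, so even a square-root bound would give only $m^{n/2}$. We
know of no earlier sublinear bound for such sums with $n\ge2$.

Several ingredients are borrowed. Extracting structured subfamilies by Ramsey's
theorem, and scaling separated constraints so that they can be merged, follow
Shitov's first proof. Lemma~\ref{l-chain} is a version of a theorem of P\'or
\cite{P}, and Lemma~\ref{l-tree} is a positive-fraction statement in the spirit of
\cite{BV}. We use disjunctive formulations \cite{B}, perfect hashing \cite{FK},
superimposed codes \cite{KS}, and the conversion of a dynamic program into a linear
program \cite{MRC}. The idea in \S\ref{s-sample} of absorbing errors in the slack
between distant regions appears in \cite{S,KSZ}.

\subsection{Outline}
In \S\ref{s-prelim} we organize arbitrary scenarios into trees. We use the trees to
formulate an intersection of halfspaces in \S\ref{s-int}, and a sum of functions in
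\S\ref{s-sum}, which proves Theorem~\ref{t-sum}. Theorem~\ref{t-sample} is proved in
\S\ref{s-sample}, independently of the earlier sections. In \S\ref{s-ext} we treat
stochastic programs and other consequences.

\section{Scenario grouping preliminaries}\label{s-prelim}
We will arrange the scenarios in trees so that, at each node and for each decision,
all but a few children consist of scenarios that behave alike. A \emph{form} is a
linear function on $\reals^d$. Affine functions become forms when we add a variable
that is fixed to one. We write $[r]=\{1,\ldots,r\}$ and set $\Lambda=4d^2$. We use
the standard fact that $N$ forms on $\reals^d$ take at most $(2N+1)^d$ sign patterns
in $\{-,0,+\}^N$.

\subsection{Chains}
A \emph{frame} is a list $\xi_1,\ldots,\xi_e$ of linearly independent forms, with
$0\le e\le d$. A form $\ell$ is \emph{positive} in the frame if
$\ell=\sum_\mu\ell[\mu]\xi_\mu$ with all $\ell[\mu]>0$. (For $e=0$ this means
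$\ell=0$.) For positive forms we write $\ell\prec\ell'$ if
\begin{equation}\label{e-prec}
\frac{\ell'[\nu]}{\ell'[\mu]}\ge\Lambda\,\frac{\ell[\nu]}{\ell[\mu]}
\qquad\text{for all }\mu<\nu.
\end{equation}
It is enough to check $\nu=\mu+1$, and the relation is transitive. A \emph{chain}
is a sequence $\ell_1\prec\ell_2\prec\cdots$. P\'or \cite{P} showed that long
sequences in general position contain chains. We also need to know where the frame
comes from, so we give a proof.

\begin{lemma}\label{l-chain}
Every sequence of forms that is long enough in terms of $d$ and $R$ has a
subsequence of length $R$ that is a chain. Its frame is computed by a fixed rule
from a list of at most $2d$ other terms, called the anchors.
\end{lemma}

\begin{proof}
First pass to a long subsequence that spans a space $V$, of dimension $e$, and in
which any $e$ terms are independent. This is possible by induction on the
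dimension: either many terms lie in a proper subspace, or we can choose terms in
general position greedily. If $e=0$ we are done. If $e=1$, keep terms that are
positive multiples of each other, and use one of them as anchor and frame.

Let $e\ge2$. By Ramsey's theorem we may assume that a determinant on $V$ is
positive on every $e$ terms taken in order. Fix $\mu\in[e-1]$. Write any $e+2$
terms, in order, as $(U,u,v,v',y,Y)$, where the list $U$ has $\mu-1$ terms. Put
$\langle\cdot,\cdot\rangle=\det(U,\cdot,\cdot,Y)$ and consider the inequality
\begin{equation}\label{e-cross}
\frac{\langle u,v'\rangle}{\langle u,v\rangle}\cdot
\frac{\langle v,y\rangle}{\langle v',y\rangle}\ge\Lambda.
\end{equation}
By Ramsey's theorem we may assume, for each $\mu$, that it holds for all such
tuples or for none.

It holds for at least one tuple. Take the first terms as $U$ and the last terms as
$Y$, and let $v_1,\ldots,v_N$ be the others, with $N\ge2\Lambda+2$. The bracket is
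a determinant on the plane $V/\operatorname{span}(U,Y)$, and
$\langle v_1,\cdot\rangle+\langle\cdot,v_N\rangle$ is positive on every $v_i$.
Rescale the $v_i$ so that this functional equals one, which does not affect
\eqref{e-cross}. Then $\langle v_i,v_j\rangle=t_j-t_i$ for some $t_1<\cdots<t_N$,
and both factors in \eqref{e-cross} are at least one. The smallest gap
$t_{i+1}-t_i$ has at least $\Lambda$ other gaps on one side. If they are to its
right, the choice $(v_i,v_{i+1},v_{i+\Lambda},v_{i+\Lambda+1})$ makes the first
factor at least $\Lambda$. The other case is symmetric. So \eqref{e-cross} always
holds.

Take as anchors the first terms $u_1,\ldots,u_{e-1}$ and the last terms
$y_2,\ldots,y_e$. Normalize $\det(u_1,\ldots,u_{e-1},y_e)=1$ and define
\[
v[\mu]=\det(u_1,\ldots,u_{\mu-1},v,y_{\mu+1},\ldots,y_e),\qquad\mu\in[e].
\]
On the basis $u_1,\ldots,u_{e-1},y_e$ these functionals form a triangular matrix
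with positive diagonal, so they are the coordinates in some frame of $V$. They are
positive on the terms between the anchors. With $U=(u_1,\ldots,u_{\mu-1})$ and
$Y=(y_{\mu+2},\ldots,y_e)$ we have
$v[\mu+1]/v[\mu]=\langle u_\mu,v\rangle/\langle v,y_{\mu+1}\rangle$. By
\eqref{e-cross}, the terms between the anchors form a chain.
\end{proof}

\subsection{Trees}
An \emph{item} is a list of $Q\ge1$ forms; different items may have equal lists.
Disjoint sets of items $G_1,\ldots,G_r$ are \emph{separated} if, for each position
$q\in[Q]$, there are a frame and a chain of \emph{reference forms}
\[
w_1^-\prec w_1^+\prec w_2^-\prec\cdots\prec w_r^-\prec w_r^+
\]
such that $w_j^-\prec\ell\prec w_j^+$ whenever $\ell$ is the $q$th form of an item
in $G_j$. A \emph{tree} is a complete $r$-ary tree of depth $L$ with $s$ items at
each leaf, such that at each internal node the sets of items below the $r$ children
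are separated. We identify its leaves with $[r]^L$.

\begin{lemma}\label{l-tree}
There is an integer $\Gamma\ge2$, depending only on $d$, $Q$, and $r$, such that
for all $L$ and $s$ any finite set of items can be split into trees and fewer than
$\Gamma^Ls$ leftover items.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l-chain} to each position in turn, each time within the chain
found before. We see that for some constant $N_0$, any $N_0$ items contain a
\emph{certificate}: a list of distinct items, consisting of anchors for each
position, followed by $3r$ items that form a chain in every position.

Consider $m\ge N_0$ items. There are boundedly many choices for the numbers of
anchors, so one choice occurs for a constant fraction of the $N_0$-subsets. Let $K$
be the length of its certificates. Each certificate lies in at most a fraction
$(N_0/m)^K$ of the subsets, so there are at least $\gamma m^K$ certificates, for a
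constant $\gamma>0$. Divide each chain into $r$ consecutive triples. By averaging,
at least $\gamma m^r$ certificates agree everywhere except in the middle items of
the triples. They have the same frames, and we use the outer items of the triples as
references. At least $\gamma m$ items occur in the middle of the $j$th triple, for
each $j$. From these we can choose $r$ disjoint sets of $\lfloor\gamma m/r\rfloor$
items, and they are separated.

Thus, for a suitable $\Gamma$, any $\Gamma s'$ items contain $r$ separated sets of
$s'$ items. Separation passes to subsets, so by induction any $\Gamma^Ls$ items
contain a tree. Remove trees for as long as that many items remain.
\end{proof}

\subsection{Active children}
Fix a node, a position, and a point $x\in\reals^d$. For a positive form $\ell$, let
$\lead(\ell)$ be the smallest $\mu$ that maximizes $\ell[\mu]\,|\xi_\mu(x)|$. By
\eqref{e-prec}, $\ell\prec\ell'$ implies $\lead(\ell)\le\lead(\ell')$. Child $j$ is
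\emph{active} at $x$, with \emph{type} $(\mu,\nu)$, if
\[
\mu=\lead(w_j^-)<\lead(w_j^+)=\nu.
\]
Otherwise, or if $e=0$, it is \emph{inactive}. At most $d-1$ children are active.
In the next two paragraphs $\ell$ is any form below child $j$, in the given
position.

\paragraph{Inactive children.}
If $e=0$ then $\ell=0$. Otherwise both references have the same lead $\mu$. Apply
\eqref{e-prec} to $w_j^-\prec\ell$ for $\lambda<\mu$, and to $\ell\prec w_j^+$ for
$\lambda>\mu$. This gives
$\ell[\lambda]\,|\xi_\lambda(x)|\le\ell[\mu]\,|\xi_\mu(x)|/\Lambda$ for all
$\lambda\ne\mu$. Since $\Lambda\ge2d$,
\begin{equation}\label{e-inactive}
\operatorname{sign}\ell(x)=\operatorname{sign}\xi_\mu(x),\qquad
|\ell(x)|\ge\tfrac12\max_\lambda\ell[\lambda]\,|\xi_\lambda(x)|.
\end{equation}
In particular, all forms below an inactive child have the same sign at $x$.

\paragraph{Active children.}
Let the type be $(\mu,\nu)$, and put $\theta_j^\pm=w_j^\pm[\nu]/w_j^\pm[\mu]$. Then
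\begin{equation}\label{e-active}
|\ell(x)|\le d\,\ell[\nu]\,|\xi_\mu(x)|/\theta_j^-,\qquad
|\ell(x)|\le d\,\theta_j^+\ell[\mu]\,|\xi_\nu(x)|.
\end{equation}
Indeed, $\lambda=\lead(\ell)$ lies in $[\mu,\nu]$, and
$|\ell(x)|\le d\,\ell[\lambda]\,|\xi_\lambda(x)|$. For the first bound, multiply
$w_j^-[\lambda]\,|\xi_\lambda(x)|\le w_j^-[\mu]\,|\xi_\mu(x)|$ by
$\ell[\lambda]/w_j^-[\lambda]\le\ell[\nu]/w_j^-[\nu]$. For the second, multiply
$w_j^+[\lambda]\,|\xi_\lambda(x)|\le w_j^+[\nu]\,|\xi_\nu(x)|$ by
$\ell[\lambda]/w_j^+[\lambda]\le\ell[\mu]/w_j^+[\mu]$.

When $Q>1$, we call a child active if it is active in some position. Each node then
has fewer than $Qd$ active children.

\subsection{Boxes}\label{s-boxes}
The active nodes may branch at every level. We now split the leaves into product
sets within which they do not branch.

Let $H=Q^2d^2$, let $p\ge H$ be a prime, and take $r=p^2$. Identify $[r]$ with the
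plane $\mathbf F_p^2$ and fix $H$ directions in it. A \emph{line} will mean one of
the $pH$ lines in these directions. Two points determine one direction. So for any
set of fewer than $Qd$ points there is a direction whose lines each contain at most
one of them.

A \emph{box} is a product $B=J_1\times\cdots\times J_L\subseteq[r]^L$ of lines.
There are $(pH)^L$ boxes, each with $p^L$ leaves. A \emph{line partition} of $[r]^L$
into boxes is defined recursively. Choose a direction; for each of its $p$ lines $J$
choose a line partition of $[r]^{L-1}$, and multiply its boxes on the left by $J$.
For $L=0$ the partition is trivial.

A box is \emph{simple} at $x$ if there is a path $v_0,\ldots,v_h$ from the root,
with $0\le h\le L$, such that
\begin{itemize}
\item for $1\le l\le h$, the node $v_l$ is the only active child of $v_{l-1}$ in $J_l$;
\item if $h<L$, then $v_h$ has no active child in $J_{h+1}$.
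\end{itemize}
The path is \emph{full} if $h=L$. Every leaf of a simple box, except the end of a
full path, lies at or below an inactive child of a node on the path.

\begin{lemma}\label{l-box}
For every tree and every $x$, some line partition consists of boxes that are simple
at $x$.
\end{lemma}

\begin{proof}
Use induction on $L$, the case $L=0$ being trivial. Choose a direction whose lines
each contain at most one active child of the root. For a line with an active child,
use the partition of $[r]^{L-1}$ obtained from the subtree of that child. For a line
with no active child, use any line partition.
\end{proof}

\section{Formulating an intersection}\label{s-int}
This section proves the auxiliary bound that we will apply to each box of a sum.

\begin{proposition}\label{p-int}
For every $d$ there are $C>0$ and $\epsilon\in(0,1)$ such that any cone defined by
$m$ linear inequalities in $\reals^d$ has a formulation of size at most
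$Cm^{1-\epsilon}$.
\end{proposition}

Take $Q=1$, a prime $p\ge2d^2H$, and $s=r^{(d+1)L}$. We first treat one tree, with
forms $\ell_{ji}$ for $j\in[r]^L$ and $i\in[s]$. Let $P$ be the cone on which all of
them are nonnegative.

\subsection{Scaling}
\begin{lemma}\label{l-scale}
Fix a node, a set $J$ of its children, and indices $\mu<\nu$ of its frame. For
$j\in J$, let $g_j$ be a minimum of finitely many positive multiples of forms below
child $j$. There are constants $c_j>0$ such that
\[
c_jg_j(x)\le c_{j'}g_{j'}(x)
\]
whenever $j\in J$ is active at $x$ with type $(\mu,\nu)$, and $j'\in J$ is inactive
with forms that are nonnegative at $x$.
\end{lemma}

\begin{proof}
Let $\alpha_j$ and $\gamma_j$ be the smallest $\mu$th and the smallest $\nu$th
coefficient of the scaled forms that define $c_jg_j$. With $\theta_j^\pm$ as in
\eqref{e-active}, we have $\theta_j^-\le\gamma_j/\alpha_j\le\theta_j^+$, and
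$\theta_{j'}^-\ge\Lambda\theta_j^+$ for $j<j'$. Choose the $c_j$ one after another
so that $\gamma_{j'}=2d\,\theta_j^+\alpha_j$ for consecutive elements $j<j'$ of $J$.
Then $\gamma_{j'}\ge\gamma_j$ and, since $\Lambda=4d^2$,
$\alpha_{j'}\le\gamma_{j'}/\theta_{j'}^-\le\alpha_j/(2d)$. So $\gamma_j$ increases
and $\alpha_j$ decreases along $J$. It follows that, for all $j,j'\in J$,
\[
2d\,\theta_j^+\alpha_j\le\gamma_{j'}\quad\text{if }j'>j,\qquad
2d\,\gamma_j/\theta_j^-\le\alpha_{j'}\quad\text{if }j'<j.
\]
Now let $j$ and $j'$ be as in the statement. By \eqref{e-active} and
\eqref{e-inactive}, in the two cases respectively,
\begin{align*}
c_jg_j(x)&\le d\,\theta_j^+\alpha_j|\xi_\nu(x)|
 \le\tfrac12\gamma_{j'}|\xi_\nu(x)|\le c_{j'}g_{j'}(x),\\
c_jg_j(x)&\le d\,\gamma_j|\xi_\mu(x)|/\theta_j^-
 \le\tfrac12\alpha_{j'}|\xi_\mu(x)|\le c_{j'}g_{j'}(x).\qedhere
\end{align*}
\end{proof}

\subsection{Construction}
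\paragraph{Bundles.}
A \emph{bundle} is a triple $t=(B,\sigma,i)$, where $B=J_1\times\cdots\times J_L$ is
a box, $\sigma$ is a sequence of $L$ types, and $i\in[s]$. Start with the form
$\ell_{ji}$ at each leaf $j\in B$ and work upward. At an ancestor of depth $l-1$,
apply Lemma~\ref{l-scale} with $J_l$ and $\sigma_l$, and form
$\min_{j\in J_l}c_jg_j$. (If the frame is too short for $\sigma_l$, take $c_j=1$.)
At the root we obtain a function
\[
g_t=\min_{j\in B}c_{tj}\ell_{ji},\qquad c_{tj}>0.
\]

\paragraph{Cells.}
At every internal node take the forms $\xi_\mu$ and
$w[\mu]\xi_\mu\pm w[\nu]\xi_\nu$, for all references $w$ and all $\mu,\nu$. There
are $O(r^L)$ of these forms. A \emph{cell} is the set of points at which they have a
given sign pattern, provided that this set meets $P$. The active children and their
types are constant on a cell. By \eqref{e-inactive}, so is the sign of each form
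below an inactive child. Such a form is therefore nonnegative on the cell.

For each cell $\Delta$ fix a partition from Lemma~\ref{l-box}. We say that $\Delta$
\emph{uses} $t=(B,\sigma,i)$ if $B$ is in this partition, its path is full, and
$\sigma$ lists the types along the path. In that case Lemma~\ref{l-scale} shows
that, at each node on the path, the minimum is attained by the active child
throughout $\Delta$. Hence $g_t$ is linear on $\Delta$, and so on its closure
$\bar\Delta$.

\paragraph{The formulation.}
With one variable $x_\Delta\in\reals^d$ for each cell, we impose the linear
constraints
\begin{equation}\label{e-int}
x=\sum_\Delta x_\Delta,\qquad x_\Delta\in\bar\Delta,\qquad
\sum_{\Delta\text{ uses }t}g_t(x_\Delta)\ge0\quad\text{for every bundle }t.
\end{equation}

\subsection{Size}
There are at most $(d^2pH)^Ls\le2^{-L}r^Ls$ bundles. There are $O(r^{dL})$ cells,
each described by $O(r^L)$ inequalities, for a total of $O(s)$. So \eqref{e-int} has
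$O(2^{-L})$ inequalities for each of the $r^Ls$ forms of the tree.

Given $m$ forms, split them by Lemma~\ref{l-tree}, use \eqref{e-int} for each tree,
and keep the leftover inequalities. The total size is
$O(2^{-L}m)+(\Gamma r^{d+1})^L$. Taking the largest $L$ with
$(\Gamma r^{d+1})^L\le\sqrt m$ gives the bound in Proposition~\ref{p-int}.

\subsection{Correctness}
A point $x\in P$ lies in some cell $\Delta$. Set $x_\Delta=x$ and set the other
variables to zero. This satisfies \eqref{e-int}, because every $g_t$ is nonnegative
on $P$.

Conversely, fix a form $\ell_{ji}$, and let $\mathcal T$ be the set of bundles
$(B,\sigma,i)$ with $j\in B$. On every $\bar\Delta$ we have
\[
\ell_{ji}\ge\sum_{t\in\mathcal T,\ \Delta\text{ uses }t}g_t/c_{tj}.
\]
To see this, note that exactly one box in the partition of $\Delta$ contains $j$. If
its path is full, the sum has one term, which is at most $\ell_{ji}$ by the
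definition of $g_t$. If not, the sum is empty, and $\ell_{ji}\ge0$ because it lies
below an inactive child. Evaluating at $x_\Delta$ and adding over the cells shows
that \eqref{e-int} implies $\ell_{ji}(x)\ge0$. This proves Proposition~\ref{p-int}.

\section{Formulating a sum}\label{s-sum}
We now prove Theorem~\ref{t-sum}. The sum of the functions in a box still has far
too many pieces for Proposition~\ref{p-int} to help. But only a nearly linear number
of these pieces occur at points where the box is simple. We discard the others, and
recover the exact sum by maximizing over line partitions.

Each $f_i$ is a maximum of at most $M$ affine functions, restricted to a domain
defined by at most $M$ inequalities. Proposition~\ref{p-int} handles the
intersection of the domains. So we may assume that $M\ge2$ and
\[
f_i=\max\{\ell_{i1},\ldots,\ell_{iM}\}
\]
for forms on $\reals^d$, with $d=n+1$.

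Let item $i$ consist of the $Q=\binom M2$ differences $\ell_{ia}-\ell_{ia'}$,
$a<a'$. Let $a_i(x)$ be the smallest index that attains the maximum at $x$. It is
determined by the signs of the differences, so it is the same for all items below
an inactive child. Let $\epsilon$ be the exponent of Proposition~\ref{p-int} in
dimension $d+1$, and fix a prime $p$ with $p^\epsilon\ge4H$. We first treat one tree
with $s=1$, whose sum is $f=\sum_{j\in[r]^L}f_j$.

\subsection{Construction}
For a box $B$ define
\begin{equation}\label{e-minor}
F_B(x)=\max\Big\{\sum_{j\in B}\ell_{j,a_j(y)}(x)\ \Big|\ B\text{ is simple at }y\Big\}.
\end{equation}
Every box is simple at $y=0$, so this is a maximum over a nonempty finite set of
forms. View a box as a sequence of $L$ lines. For a shorter sequence $\omega$ of
lines, define recursively
\begin{equation}\label{e-dp}
F_\omega=\max_{\text{directions }D}\ \sum_{J\text{ in direction }D}F_{\omega J}.
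\end{equation}
We formulate each $F_B$ by Proposition~\ref{p-int}, and combine the results along
\eqref{e-dp} by the rules \eqref{e-rules}. This gives a formulation of
$F_\emptyset$.

\subsection{Size}
We count the distinct forms in \eqref{e-minor}. The path of $B$ at $y$ is one of at
most $2p^L$ paths. Fix the path. It divides the leaves of $B$ into at most $pL$
groups: one for each child that branches off the path within the box, and one for
the end of the path if it is full. The index $a_j(y)$ is constant on each group.
Choose one leaf from each group. The form in \eqref{e-minor} is then determined by
the signs at $y$ of the at most $QpL$ differences belonging to the chosen leaves.
Hence $F_B$ is a maximum of at most
\[
2p^L(2QpL+1)^d
\]
forms. Proposition~\ref{p-int}, applied to the epigraph, gives
$\xc(F_B)=O(L^dp^{(1-\epsilon)L})$.

Each box occurs exactly once when \eqref{e-dp} is unrolled. Since $r=p^2$ and
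$p^\epsilon\ge4H$,
\[
\xc(F_\emptyset)\le(pH)^L\,O\big(L^dp^{(1-\epsilon)L}\big)
=O\big(L^d4^{-L}r^L\big)=O\big(2^{-L}r^L\big).
\]
Given $m$ functions, we split them by Lemma~\ref{l-tree} and formulate the leftover
ones separately. The total size is $O(2^{-L}m)+M\Gamma^L$. For the largest $L$ with
$\Gamma^L\le\sqrt m$ this is $O(m^{1-c})$, with constants that depend only on $n$
and $M$.

\subsection{Correctness}
The maxima in different summands of \eqref{e-dp} are taken independently, so
\[
F_\emptyset(x)=\max_{\text{line partitions }\mathcal P}\ \sum_{B\in\mathcal P}F_B(x).
\]
By \eqref{e-minor}, $F_B\le\sum_{j\in B}f_j$ everywhere, so $F_\emptyset\le f$. If
$B$ is simple at $x$, the choice $y=x$ gives $F_B(x)=\sum_{j\in B}f_j(x)$. By
Lemma~\ref{l-box}, this holds for all boxes of some line partition. Therefore
$F_\emptyset(x)=f(x)$. This proves Theorems~\ref{t-sum} and~\ref{t-cvar}.

\section{Sampled scenarios}\label{s-sample}
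We now prove Theorem~\ref{t-sample}. Here scenarios can share the variables of the
Rockafellar--Uryasev formulation directly, because the curvature of the CVaR absorbs
the resulting errors. Constants in this section depend only on $n$, $\beta$, and the
distribution.

\subsection{Properties of the sample}
Let $\Sigma=\{x\mid\|x\|_\infty=1\}$. For $x\in\Sigma$, let $\tau(x)$ be the $k$th
largest of the numbers $\bar a_i^Tx$, and put $r_i(x)=\bar a_i^Tx-\tau(x)$. Let
$R=\sqrt n+\max_i\|\bar a_i\|_2$. Each $r_i$ is $2R$-Lipschitz.

\begin{lemma}\label{l-sample}
There are $C_0\ge1$ and $c_0>0$ such that, with probability tending to one,
$R\le C_0\sqrt{\log m}$ and the following hold for all $x,y\in\Sigma$ and
$w\ge m^{-1/2}$.
\begin{enumerate}
\item[(a)] At most $C_0mw$ indices $i$ have $|r_i(x)|\le w$.
\item[(b)] If $w\le1$, each of the intervals $(0,w/2)$ and $(-w/2,0)$ contains at
least $c_0mw$ of the numbers $r_i(x)$.
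\item[(c)] If $\|x-y\|_2\ge w$, then for at least $c_0mw$ indices $i$ the numbers
$r_i(x)$ and $r_i(y)$ have opposite signs and absolute values at least $c_0w$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $R$ is the Gaussian tail bound. Choose $b_0$ with
$\mathbf P(\|\bar a_1\|_1>b_0)<\min\{\beta,1-\beta\}$. By the law of large numbers,
$|\tau|\le b_0$ on $\Sigma$ with probability tending to one.

Intersections $E$ of two halfspaces form a class of bounded VC dimension. By the
relative deviation bounds \cite[Theorem 5.1]{BBL}, with probability at least $1-1/m$
every such $E$ contains between $m\mathbf P(E)/2-C\log m$ and
$2m\mathbf P(E)+C\log m$ samples. Since $mw\ge\sqrt m$, it suffices to prove the
corresponding bounds on probabilities, uniformly over thresholds in $[-b_0,b_0]$.
Part (a) holds because the marginals along unit vectors have uniformly bounded
densities. Part (b) holds because the density is bounded below on bounded sets.

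For (c), normalize $x$ and $y$ to unit length, and write the results as
$\alpha e+\gamma e'$ and $\alpha e-\gamma e'$. Here $e,e'$ are orthonormal,
$\alpha,\gamma\ge0$, and $\alpha^2+\gamma^2=1$. Radial projection from the unit
sphere to $\Sigma$ is Lipschitz, so $\gamma$ is at least a constant times $w$. At a
point with coordinates $u,u'$ along $e,e'$, the two normalized residuals are
\[
(\alpha u-\tau_1)\pm(\gamma u'-\tau_2),\qquad\text{with }|\tau_1|,|\tau_2|\le b_0.
\]
Let $u$ be within $\gamma$ of $\tau_1/\alpha$ if $\alpha\ge1/2$, and within $\gamma$
of zero otherwise (when $\gamma>1/2$). Then $|\alpha u-\tau_1|\le(2b_0+1)\gamma$.
Give $u'$ a fixed sign with $u'\tau_2\le0$, and let $2b_0+2\le|u'|\le2b_0+3$. The
residuals then have fixed opposite signs and absolute values at least $\gamma$.
With the other coordinates in $[0,1]$, these points fill a uniformly bounded set of
volume $2\gamma$, whose probability is at least a constant times $\gamma$. Undoing
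the normalization only increases the absolute values.
\end{proof}

Fix a sample with these properties, and fix $\delta\in[m^{-1/n},1]$.

\subsection{Construction}
\paragraph{Cells.}
Divide the facets of $\Sigma$ into $O(\delta^{1-n})$ cubes $\Sigma_q$ of diameter at
most $\delta$, with centers $x_q$. Put $\rho=2R\delta$ and
\[
D_q=\Sigma_q\times[\tau(x_q)-\rho,\ \tau(x_q)+\rho].
\]
The cone $\Delta_q$ generated by $D_q$ is described by $2n$ inequalities.

Let $A\in\mathcal U_\delta$ and $\ell_i(x,t)=a_i^Tx-t$. For $x\in\Sigma_q$ we have
$|a_i^Tx-\bar a_i^Tx_q|\le\rho$. Consequently $(x,t)\in D_q$ when $t$ is the $k$th
largest entry of $Ax$, and
\begin{equation}\label{e-close}
|\ell_i-r_i(x_q)|\le2\rho\quad\text{on }D_q.
\end{equation}
With $K=4\sqrt{C_0}/c_0$, define
\[
T_q=\{i\mid r_i(x_q)>2\rho\},\quad
U_q=\{i\mid|r_i(x_q)|\le2\rho\},\quad
W_q=\{i\mid|r_i(x_q)|\le(2+4RK)\rho\}.
\]
For $i\notin U_q$, the form $\ell_i$ has the sign of $r_i(x_q)$ throughout $D_q$.
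Only the scenarios in $U_q$ are undecided.

\paragraph{Shared variables.}
Color the scenarios independently and uniformly with $2\max_q|W_q|$ colors. A given
$i\in U_q$ shares its color with another element of $W_q$ with probability at most
$1/2$. There are $O(m^2)$ pairs $(q,i)$. By the union bound, there are $O(\log m)$
colorings such that, for every $q$ and $i\in U_q$, some color class $J(q,i)$
satisfies
\begin{equation}\label{e-isolate}
J(q,i)\cap W_q=\{i\}.
\end{equation}

\paragraph{The formulation.}
Let $\Phi(x)$ be the infimum of
\begin{equation}\label{e-shared}
\sum_q\Big(kt^q+\sum_{i\in T_q}\ell_i(z^q)\Big)
+\sum_J\Big(\sum_{(q,i):\,J(q,i)=J}\ell_i(z^q)\Big)_+
\end{equation}
over $z^q=(x^q,t^q)\in\Delta_q$ with $\sum_qx^q=x$. Here $J$ ranges over the color
classes. We express each positive part with one variable and two inequalities. The
cones and index sets depend only on the sample, so all coefficients are affine in
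$A$.

\subsection{Size}
By Lemma~\ref{l-sample}(a), $|W_q|=O(mR\rho)=O(m\delta\log m)$. So there are
$O(m\delta\log^2m)$ color classes. The cones need $O(\delta^{1-n})$ inequalities,
and $\delta^{1-n}\le m\delta$ because $\delta\ge m^{-1/n}$.

\subsection{Correctness}
We show that $\Phi(x)=k\phi_\beta(Ax)$. Write $x=\lambda x_0$ with $\lambda\ge0$ and
$x_0\in\Sigma_{q_0}$. Let $t_0$ be the $k$th largest entry of $Ax_0$, and let $T$
index $k$ largest entries.

Take $z^{q_0}=\lambda(x_0,t_0)$ and all other $z^q$ zero. By \eqref{e-isolate} the
classes $J(q_0,i)$ are distinct, so \eqref{e-shared} equals
$\lambda\big(kt_0+\sum_i(a_i^Tx_0-t_0)_+\big)$. Hence $\Phi(x)\le k\phi_\beta(Ax)$.

For the reverse inequality, call $q$ \emph{near} if $\|x_q-x_{q_0}\|_2\le K\rho$.
Suppose that $J(q,i)=J(q',i')$ with $q$ and $q'$ near. Then
$|r_{i'}(x_q)|\le2\rho+4RK\rho$, so $i'\in W_q$, and $i'=i$ by \eqref{e-isolate}. We
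can therefore choose $\theta_J\in\{0,1\}$ so that
$\theta_{J(q,i)}=\mathbf 1_{i\in T}$ for all near $q$ and all $i\in U_q$. We claim
that for every $q$ and every $z\in\Delta_q$,
\begin{equation}\label{e-claim}
\sum_{i\notin U_q}(\mathbf 1_{i\in T_q}-\mathbf 1_{i\in T})\,\ell_i(z)
+\sum_{i\in U_q}(\theta_{J(q,i)}-\mathbf 1_{i\in T})\,\ell_i(z)\ge0.
\end{equation}
By homogeneity we may take $z\in D_q$. Every term of the first sum is nonnegative.
If $q$ is near, the second sum is zero.

If $q$ is not near, the second sum is at least $-4\rho|U_q|\ge-8C_0m\rho^2$.
Lemma~\ref{l-sample}(c) gives at least $c_0mK\rho$ indices $i$ for which $r_i(x_q)$
and $r_i(x_{q_0})$ have opposite signs and absolute values at least
$c_0K\rho\ge4\rho$. Such an index is in neither $U_q$ nor $U_{q_0}$. It belongs to
$T$ exactly when $r_i(x_{q_0})>0$, so it is in exactly one of $T$ and $T_q$. By
\eqref{e-close} it contributes $|\ell_i(z)|\ge c_0K\rho/2$ to the first sum. That
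sum is thus at least $c_0^2K^2m\rho^2/2=8C_0m\rho^2$, which proves \eqref{e-claim}.

Now use $(u)_+\ge\theta_Ju$ in \eqref{e-shared}, and then \eqref{e-claim}. Every
feasible point has value at least
\[
\sum_q\Big(kt^q+\sum_{i\in T}\ell_i(z^q)\Big)=\sum_{i\in T}a_i^Tx=k\phi_\beta(Ax).
\]
This proves the upper bound in Theorem~\ref{t-sample}.

\subsection{Lower bound}
A set $T$ of $k$ scenarios is a \emph{possible tail} on $\mathcal U$ if, for some
$A\in\mathcal U$ and some $x$, the entries of $Ax$ indexed by $T$ are strictly larger
than all the others.

\begin{lemma}\label{l-lower}
If an open set $\mathcal U$ has a parametrized formulation of size $N$, then it has
at most $2^N$ possible tails.
\end{lemma}

\begin{proof}
For $I\subseteq[N]$, take the affine space defined by the equalities of the
formulation and by equality in the inequalities indexed by $I$. Let $E_I(A)$ be its
projection onto the epigraph variables $(x,s)$. Let $H_T(A)$ be the hyperplane
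$ks=\sum_{i\in T}a_i^Tx$.

Call $A$ \emph{generic} if its entries are algebraically independent over the
countable field generated by the constants in the formulation. Generic matrices are
dense. Whether $E_I(A)=H_T(A)$ is decided by the ranks of matrices whose entries are
polynomials in $A$ over that field. So the answer is the same for all generic $A$.

A possible tail $T$ occurs for an open set of matrices, hence for a generic $A$.
Then $H_T(A)$ is the affine hull of a facet of the epigraph. The preimage of this
facet is a face of the polyhedron in the formulation, so $H_T(A)=E_I(A)$ for some
$I$. This identity holds for every generic $A$. For such $A$ different sets $T$ give
different hyperplanes, so they give different sets $I$.
\end{proof}

If $\mathcal U$ contains all matrices, there are $\binom mk$ possible tails. For
$\mathcal U_\delta$, let $x$ be the first unit vector; the numbers $r_i(x)$ are
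almost surely distinct. By Lemma~\ref{l-sample}(b), we can select
$j=\lceil c_0m\delta\rceil$ scenarios with $r_i(x)\in(0,\delta/2)$ and $j$ with
$r_i(x)\in(-\delta/2,0)$. Move the first coordinates of any $j$ of these $2j$
scenarios to $\tau(x)+\delta/4$, and those of the other $j$ to $\tau(x)-\delta/4$.
The resulting matrix is in $\mathcal U_\delta$. This gives $\binom{2j}j\ge2^j$
possible tails, so $N(\delta)\ge c_0m\delta$. The proof of Theorem~\ref{t-sample} is
complete.

\section{Extensions and variations}\label{s-ext}

\paragraph{Two-stage stochastic programs.}
Consider proper recourse functions
\[
V_i(x)=\inf\{c_i^Ty\mid T_ix+W_iy\le h_i\},
\]
each with at most $q$ inequalities. All the data may depend on the scenario. A
polyhedron with a formulation of size $N$ has at most $2^N$ facets, so
Theorem~\ref{t-sum} applies with $M$ depending only on $n$ and $q$. For fixed $n$
and $q$, both the expected recourse cost and its CVaR have formulations of size
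$O(m^{1-c})$.

\paragraph{Multistage programs and nested CVaR.}
Consider a scenario tree of depth at most $S$ with $m$ leaves. Each node $v$ has a
value function
\[
V_v(x)=\inf_y\big\{c_v^Ty+\varrho_v\big((V_u(y))_{u\text{ child of }v}\big)
\ \big|\ (x,y)\in P_v\big\},
\]
which we assume is proper. Here $P_v\subseteq\reals^n\times\reals^n$ is defined by
at most $q$ inequalities, and $\varrho_v$ is an expectation or a CVaR (omitted at
the leaves).

\begin{corollary}
For fixed $n$, $q$, and $S$, the value function at the root has a formulation of
size $o(m)$, uniformly over all trees and all data.
\end{corollary}

\begin{proof}
Let $m_v$ be the number of leaves below $v$. We show by induction on the height of
$v$ that for each $\eta>0$ there is a $C$ with $\xc(V_v)\le\eta m_v+C$. This is
clear for leaves. Suppose it holds for the children $u$ of $v$. By \eqref{e-cvar},
we must formulate a weighted sum of the terms $(V_u(y)-t)_+$, or of the terms
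$V_u(y)$. Each term has extension complexity at most $\eta m_u+C+1$. The children
with $m_u\ge(C+1)/\eta$ therefore cost at most $2\eta m_v$ in total. The other terms
have bounded extension complexity, so their epigraphs are defined by boundedly many
inequalities. By Theorem~\ref{t-sum} their sum costs at most $\eta m_v+C'$. Thus
$\xc(V_v)\le3\eta m_v+C'+q$, and $\eta$ was arbitrary.
\end{proof}

\paragraph{Other sums.}
Theorem~\ref{t-sum} applies directly to the objectives of quantile regression and
of hinge-loss classification. Applied to support functions, and combined with linear
programming duality, it shows that a zonotope with $m$ generators in fixed dimension
has extension complexity $O(m^{1-c})$. The same holds for a Minkowski sum of $m$
polytopes with boundedly many vertices.

\paragraph{Factor models.}
In Theorem~\ref{t-cvar} the dimension $n$ can be replaced by the rank of $A$, by an
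affine substitution. The theorem thus covers any number of assets whose losses are
determined by a fixed number of factors.

\paragraph{The best exponent.}
For $n\ge2$, Theorem~\ref{t-cvar} cannot hold with $c>1/2$. Take equal
probabilities, $k$ scenarios with zero loss, and $m-k$ scenarios whose losses are
the edge constraints of a generic polygon. The constraint $\phi_\beta\le0$ then
defines this polygon, which needs size $\sqrt{2\beta m}$ by \cite{FRT}. We have not
determined the best exponent. The lower bound in Theorem~\ref{t-sample} concerns
parametrized formulations, and we do not know whether a formulation built for a
single sample can beat the exponent $1-1/n$ when $n\ge3$.

\end{document}
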